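# On Experiment Length in Data-Driven Control of Identical Agents: Topological Limits of Willems' Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems' fundamental lemma represents the trajectories of a linear system by noise-free measured ones. For $N$ identical agents, each with $n$ states and $m$ inputs, Yu et al. obtained this representation at horizon $L$ from persistency of excitation of order $n+L$, which takes $(Nm+1)(n+L)-1$ samples. We study how many of these samples can be saved by an input that is fixed in advance and works for every common input matrix and all initial states. First, an explicit binary input saves $n(N-1)(m-1)$ samples for all agents with a cyclic state matrix. The same saving is possible for all agents with a known bound on the spectral radius, and all but $n$ of it for arbitrary agents. Second, we prove that no larger saving is possible for these classes if $\binom{N+m-2}{m-1}$ is odd. For even $n$ and any $N,m$, at most $n\log_2(N+m)$ further samples can be saved. For first-order agents the shortest experiment has exactly $(Nm+1)L+N\#m$ samples, where $N\#m$ is the least target dimension of a nonsingular real bilinear map on $\mathbb R^m\times\mathbb R^N$.

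## I. Introduction

Willems' fundamental lemma allows recorded data to stand in for the model of a controllable linear system [1], [2]. It requires an input that is persistently exciting of order $L$ plus the state dimension, where $L$ is the length of the trajectories to be represented. Consider a network of $N$ identical agents,

$$
x_{t+1}=(I_N\otimes A)x_t+(I_N\otimes B)u_t,\qquad y_t=Cx_t+Du_t, \tag{1}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and the matrices $C,D$ may couple the agents arbitrarily. Yu, Talebi, van Waarde, Topcu, Mesbahi and Açıkmeşe [3] extended the lemma to uncontrollable systems and replaced the state dimension by the degree of the minimal polynomial. For (1), this lowers the order from $Nn+L$ to $n+L$. The input Hankel matrix must then have at least $NmL+nNm$ columns.

This leaves two questions. First, can the cubic term $nNm$ be reduced without weakening the conclusion of [3]? Second, how far can it be reduced by any open-loop design?

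Shakouri, van Waarde and Camlibel [4] call an input *universal* if it works for every system in a class. They proved that persistency of excitation is necessary for the class of all controllable systems; see also [5]. In [6] they give sufficient conditions for general classes, which must be checked on every member of the class, together with examples of shorter universal inputs. These results do not give the least length for the class (1), and we know of no earlier result that does. The shortest-experiment results of [7], [8] concern a different problem, in which the input adapts to the measurements.

We show that $nNm$ can be replaced by $n(N+m-1)$ if $A$ is cyclic or has a known bound on its spectral radius, and by $n(N+m)$ for arbitrary $A$. We then prove lower bounds that hold even for a single known $A$ with distinct eigenvalues. For the first two classes, they match $n(N+m-1)$ when $\binom{N+m-2}{m-1}$ is odd, and they are within $n\log_2(N+m)$ of it whenever $n$ is even. The dependence on binary digits belongs to the problem itself: for $n=1$, finding the shortest experiment is equivalent to the classical problem of nonsingular bilinear maps.

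The lower bounds adapt the method of Hopf and Stiefel (see [9, Ch. 12]) and the spinor integrality argument of Atiyah–Hirzebruch and Mayer [10], [11]. Related obstructions have been used in quantum tomography and phase retrieval [12], [13]. Here each pole, or conjugate pair of poles, contributes a projective space, and the obstructions add over the poles.

Section II states the bounds, Section III applies them to the two settings considered in [3], and Section IV lists what remains open. The proofs are collected in the Appendix.

*Notation:* We arrange $x_t$ and $u_t$ as matrices $X_t\in\mathbb R^{n\times N}$ and $U_t\in\mathbb R^{m\times N}$ with one column per agent, so that $X_{t+1}=AX_t+BU_t$. We write $\langle P,Q\rangle=\operatorname{tr}(P^\top Q)$. The Hankel matrix $H_d(f_{[0,T-1]})$ has the length-$d$ windows of $f_0,\dots,f_{T-1}$ as its columns. A square matrix is *cyclic* if its minimal and characteristic polynomials coincide, as they do when its eigenvalues are distinct.

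## II. Limits of Willems' fundamental lemma

Fix positive integers $N,n,m,L$. An *experiment* is a family $\mathbf u=\{u^i_{[0,T^i-1]}\}_{i=1}^\tau$ of input sequences with all $T^i\ge n+L$. Let $\mathcal R$ be the controllable subspace of (1), and let $\mathcal K$ be the smallest $(I_N\otimes A)$-invariant subspace containing the initial states $x_0^1,\dots,x_0^\tau$. The conclusion of [3, Thm. 1] is

$$
\operatorname{im}\begin{bmatrix}
H_1(x^1_{[0,T^1-L]})&\cdots&H_1(x^\tau_{[0,T^\tau-L]})\\
H_L(u^1_{[0,T^1-1]})&\cdots&H_L(u^\tau_{[0,T^\tau-1]})
\end{bmatrix}=(\mathcal R+\mathcal K)\times\mathbb R^{NmL}. \tag{2}
$$

The input-output parameterization in that theorem follows from (2) for every $(C,D)$, and it implies (2) when $y=x$.

**Definition 1.** An experiment is *universal* for a class $\mathcal A\subseteq\mathbb R^{n\times n}$ if (2) holds for every $A\in\mathcal A$, every $B\in\mathbb R^{n\times m}$, and all initial states.

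**Definition 2.** The *width* of an experiment is

$$
W=\sum_{i=1}^\tau (T^i-n-L+1),
$$

the number of columns of its input Hankel matrix of depth $n+L$. The least width of an experiment universal for $\mathcal A$ is denoted $W^*(\mathcal A)$.

An experiment of width $W$ has at least $W+n+L-1$ samples, with equality for a single trajectory. We consider four classes:

- $\mathcal A_{\rm all}$, all matrices;
- $\mathcal A_{\rm cyc}$, the cyclic matrices;
- $\mathcal A_{\rm real}$, the cyclic matrices with real eigenvalues;
- $\mathcal A_\rho$, the matrices with spectral radius at most a given $\rho>0$.

In these terms, [3, Cor. 2] gives $W^*(\mathcal A_{\rm all})\le Nm(n+L)$. Our reference value is

$$
W_0=NmL+n(N+m-1)=Nm(n+L)-n(N-1)(m-1).
$$

Matrices $F_1,\dots,F_h\in\mathbb R^{m\times N}$ are *nonsingular* over $\mathbb R$ (or $\mathbb C$) if no nonzero real (or complex) vectors $b,c$ satisfy $b^\top F_kc=0$ for all $k$. The least such $h$ over $\mathbb R$ is denoted $N\#m$. We also set

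$$
N\circ m=m+\max\Big\{0\le j<N:\tbinom{m+j-1}{j}\text{ is odd}\Big\},
$$

and let $2^\nu$ be the largest power of two dividing $\binom{N+m-2}{m-1}$.

The number $N\circ m$ is the Hopf–Stiefel number, usually defined as the least $k$ with $(x+y)^k=0$ in $\mathbb F_2[x,y]/(x^N,y^m)$. Substituting $t=x+y$ and dividing $t^k$ by $(t+x)^m$ gives the form above. By Kummer's theorem, $\nu$ counts the carries in the binary addition of $N-1$ and $m-1$. Thus $\nu\le\log_2(N+m)$, and $\nu=0$ whenever $N\equiv1\pmod{2^k}$ with $2^k\ge m$.

Given a basis $F_1,\dots,F_{Nm}$ of $\mathbb R^{m\times N}$ and $h\le Nm$, define the *pulse input*

$$
\underbrace{0,\dots,0}_{n+L-1},\
\underbrace{F_1,0,\dots,0}_{n+L},\dots,\underbrace{F_h,0,\dots,0}_{n+L},\
\underbrace{F_{h+1},0,\dots,0}_{L},\dots,\underbrace{F_{Nm},0,\dots,0}_{L}. \tag{3}
$$

Its width is $NmL+nh$. For $h=Nm$ it is a persistently exciting pulse train of the kind used in [14]. The first theorem shows, in particular, that most of the pauses can be shortened.

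**Theorem 1 (Constructions).**

(a) *If $F_1,\dots,F_h$ are nonsingular over $\mathbb C$, then (3) is universal for $\mathcal A_{\rm cyc}$. If they are nonsingular over $\mathbb R$, it is universal for $\mathcal A_{\rm real}$.*

(b) *For any trajectory lengths with $W\ge W_0+n$, almost every experiment is universal for $\mathcal A_{\rm all}$.*

(c) *For any $\rho>0$ and any trajectory lengths with $W\ge W_0$, there is a nonempty open set of experiments universal for $\mathcal A_\rho$.*

(d) *If $m=2$ and $N$ is even, then for any $\rho>0$ some experiment consisting of $2NL+nN$ trajectories of length $n+L$ is universal for $\mathcal A_\rho$.*

As an example, let $F_k$ have ones on the antidiagonal $i+j=k+1$ and zeros elsewhere, for $k\le h=N+m-1$. The numbers $b^\top F_kc$ are the coefficients of a product of two polynomials, so these matrices are nonsingular over $\mathbb C$. Complete them to a basis with the matrix units outside the first row and the last column. Then (3) is a binary input of width $W_0$, universal for $\mathcal A_{\rm cyc}$. If $N,m\ge2$, it is not even persistently exciting of order $L+1$, because $F_{Nm}$ does not appear in the first block row of $H_{L+1}$.

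Our main result limits any further improvement.

**Theorem 2 (Lower bounds).** *Let $A$ have $n$ distinct eigenvalues, consisting of $r$ real ones and $s$ nonreal conjugate pairs. Every experiment universal for $\{A\}$ satisfies*

$$
W\ge NmL+r\max\{N,m\}+2s\,(N+m-1-\nu). \tag{4}
$$

*If $s=0$, it also satisfies*

$$
W\ge NmL+n\,(N\circ m). \tag{5}
$$

**Corollary 1.** *Let $\mathcal A$ be $\mathcal A_{\rm cyc}$ or $\mathcal A_\rho$.*

(a) *If $\binom{N+m-2}{m-1}$ is odd, then $W^*(\mathcal A)=W_0$, and the least number of samples is $(Nm+1)L+n(N+m)-1$.*

(b) *If $n$ is even, then $W_0-n\nu\le W^*(\mathcal A)\le W_0$. If $n$ is odd, the same holds with the lower bound $W_0-(n-1)\nu-\min\{N,m\}+1$.*

*The lower bounds also hold for $\mathcal A_{\rm all}$, and $W^*(\mathcal A_{\rm all})\le W_0+n$.*

When the binomial coefficient is even, the optimum can lie below $W_0$. We can determine it in three cases.

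**Corollary 2.**

(a) *If $n=1$, then $W^*(\mathcal A)=NmL+N\#m$ for every nonempty class $\mathcal A$, and a single trajectory attains this width.*

(b) *If $m=2$, then $W^*(\mathcal A_\rho)=2NL+2n\lceil N/2\rceil$.*

(c) *If $\min\{N,m\}\le8$, then $W^*(\mathcal A_{\rm real})=NmL+n(N\circ m)$.*

**Remark 1.** The Bott–Milnor–Kervaire theorem states that $N\#N=N$ exactly for $N=1,2,4,8$ (see [9]). Hence $N$ first-order agents with $N$ inputs each admit width $N^2L+N$ only for these four values. The optimal pulses can be taken from the multiplication tables of the reals, complex numbers, quaternions and octonions.

The type of the poles also matters. For $N=m=8$ and even $n$, cyclic agents with real poles need exactly $64L+8n$ columns. Allowing complex poles raises this to at least $64L+12n$, since $\nu=3$.

**Remark 2.** Theorem 1 uses the common input matrix $B$, which [3, Cor. 2] does not assume. Without it, that corollary is sharp. An unstructured input matrix can feed all $Nm$ inputs to one agent, and Lemma 1 in the Appendix, applied to that agent alone, then forces collective persistency of excitation of order $n+L$.

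Definition 1 includes uncontrollable agents, as [3] does. Excluding them does not help if the experiment must tolerate small changes of the input.

**Proposition 1.** *Let $A$ have distinct eigenvalues. Every experiment that is not universal for $\{A\}$ is a limit of experiments of the same lengths, each of which violates (2) for some controllable pair $(A,B)$ and some initial states.*

## III. Applications

### A. The data collection phase of online predictive control

The online predictive controller of [3] records an initial segment of a trajectory and uses it to represent all later windows of length $L$. Here $L$ is the sum of the past and prediction horizons.

Universality is exactly what guarantees this representation for all networks in a class. It is sufficient because all later states lie in $\mathcal R+\mathcal K$. Conversely, suppose (2) fails. Take $y=x$ and continue the input so that it becomes persistently exciting of order $n+L$. By [3, Cor. 2], the longer trajectory satisfies (2), so one of its windows is not represented by the initial segment.

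For $N=33$, $n=12$ and $m=4$, the coefficient $\binom{35}{3}=6545$ is odd. The numbers of samples in a single trajectory are as follows.

| Design | $L=1$ | $L=10$ |
|---|---:|---:|
| Excitation of order $Nn+L$ [1] | 52800 | 53997 |
| Excitation of order $n+L$ [3] | 1728 | 2925 |
| Almost every input, for $\mathcal A_{\rm all}$ | 588 | 1785 |
| Exact optimum for $\mathcal A_{\rm cyc}$ or $\mathcal A_\rho$ | 576 | 1773 |
| Lower bound from counting columns in (2) | 528 | 1725 |

For all $N$ and $L$, the binary input (3) exceeds the counting bound by exactly $nm$ samples.

### B. The multi-agent example of Yu et al.

The identification example in [3] has $n=4$, $m=2$, $L=4N+1$, and trajectories of length $120$. Each trajectory contributes $116-4N$ to the width. Collective persistency of excitation needs $W\ge8N^2+10N$. Our results give

$$
8N^2+2N+8\lceil N/2\rceil\ \le\ W^*(\mathcal A_{\rm all})\ \le\ 8N^2+6N+8 .
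$$

For $N=14$, the condition of [3] needs 29 trajectories. Almost every choice of 28 trajectories is universal, and no choice of 27 is. Since $L$ is much larger than $n$ in this example, the condition of [3] is within one trajectory of optimal for guaranteeing (2). This does not bound identification methods that avoid (2), or that use the particular output matrix of the example.

## IV. Conclusions

For identical agents, the term $nNm$ in the data requirement of [3] can be replaced by $n(N+m)$. For even $n$, this is optimal up to $n(1+\log_2(N+m))$. We found the exact optimum in the cases of Corollaries 1(a) and 2.

Three questions remain open here. A formula for all $N,m$ would determine $N\#m$. For $\mathcal A_{\rm all}$ with $n\ge2$, our bounds can differ by $n$ even when $\nu=0$. Finally, Proposition 1 does not exclude shorter inputs that work for controllable agents only and fail under arbitrarily small perturbations. We have not addressed noise or conditioning, and the inputs in Theorem 1(c),(d) may grow exponentially in time.

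## Appendix

### A polynomial test for universality

For $\Xi\in\mathbb R^{n\times N}$ and $E(z)=\sum_{j=0}^{L-1}E_jz^j$ with $E_j\in\mathbb R^{m\times N}$, put

$$
e^i_t=\langle\Xi,X^i_t\rangle+\sum_{j=0}^{L-1}\langle E_j,U^i_{t+j}\rangle\quad(0\le t\le T^i-L),
\qquad M_k=(A^kB)^\top\Xi .
$$

The left side of (2) is always contained in the right side. Taking orthogonal complements, (2) holds if and only if $e\equiv0$ implies

$$
E=0,\qquad M_k=0,\qquad\langle\Xi,A^kX_0^i\rangle=0\qquad\text{for all }k\ge0\text{ and all }i. \tag{6}
$$

Let $\mathcal P$ be the space of real $m\times N$ polynomial matrices $P(z)=\sum_kP_kz^k$ of degree less than $n+L$. Define $\Phi_{\mathbf u}:\mathcal P\to\mathbb R^W$ by

$$
\Phi_{\mathbf u}(P)_{i,t}=\sum_k\langle P_k,U^i_{t+k}\rangle,\qquad0\le t\le T^i-n-L .
$$

Collective persistency of excitation of order $n+L$ means that $\Phi_{\mathbf u}$ is injective.

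For fixed $P\ne0$, the linear map $\mathbf u\mapsto\Phi_{\mathbf u}(P)$ is onto $\mathbb R^W$. Indeed, if $d=\deg P$, the entries can be assigned in order of increasing $t$ by choosing $U^i_{t+d}$.

Let $p(z)=\sum_{k=0}^np_kz^k$ be the characteristic polynomial of $A$. Let $\mathcal V(A)\subseteq\mathcal P$ consist of the matrices

$$
P(z)=p(z)\Big(E(z)+B^\top(zI-A^\top)^{-1}\Xi\Big)=p(z)\Big(E(z)+\sum_{k\ge0}M_kz^{-k-1}\Big) \tag{7}
$$

as $B,\Xi,E$ vary. Substituting $X_{t+k}=A^kX_t+\sum_{j<k}A^{k-1-j}BU_{t+j}$ and using $p(A)=0$ gives

$$
\sum_{k=0}^np_k\,e^i_{t+k}=\Phi_{\mathbf u}(P)_{i,t}. \tag{8}
$$

Suppose $A$ has distinct eigenvalues. Write $A=\sum_l\lambda_lv_lw_l^\top$ with dual bases of eigenvectors that respect complex conjugation. Then (7) becomes

$$
P(z)=p(z)\Big(E(z)+\sum_{l=1}^n\frac{b_lc_l^\top}{z-\lambda_l}\Big),\qquad b_l=B^\top w_l,\quad c_l=\Xi^\top v_l. \tag{9}
$$

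The pairs $(b_l,c_l)$ are arbitrary, except that they are real at real eigenvalues and conjugate at conjugate eigenvalues. In particular, $\mathcal V(A)=\mathcal P$ for a single agent.

The first half of the next lemma is a variant of [6, Thm. 9]. The converse uses the choice of an unfavorable initial state, as in [4], [5].

**Lemma 1.** *If $\ker\Phi_{\mathbf u}\cap\mathcal V(A)=\{0\}$, then $\mathbf u$ is universal for $\{A\}$. The converse holds if $A$ has distinct eigenvalues.*

*Proof.* Suppose the intersection is trivial and $e\equiv0$. By (8), $P=0$, so $E=0$ and all $M_k=0$. Then $\langle\Xi,A^tX_0^i\rangle=e^i_t=0$ for $t<n$, and hence for all $t$ by the Cayley–Hamilton theorem. This is (6).

Conversely, let $P\ne0$ have the form (9), with $\Phi_{\mathbf u}(P)=0$. If some $c_l=0$, replace $b_l$ by zero and $c_l$ by a fixed nonzero real vector. This leaves $P$ unchanged, so we may assume that all $c_l\neq0$. As $X_0$ varies, the free response

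$$
\langle\Xi,A^tX_0\rangle=\sum_l\lambda_l^t\,w_l^\top X_0c_l
$$

then ranges over all real solutions of the recursion with characteristic polynomial $p$. We can therefore choose each $X_0^i$ so that $e^i_0=\dots=e^i_{n-1}=0$. By (8), $e\equiv0$. Since $P\ne0$, (6) fails. ∎

### Proof of Theorem 1(a)

Let $t_k$ be the time of the pulse $F_k$, and suppose $e\equiv0$. We have $e_t=\langle\Xi,A^tX_0\rangle+\sum_ke_t^{(k)}$, where

$$
e_t^{(k)}=\begin{cases}
0,&t\le t_k-L,\\
\langle E_{t_k-t},F_k\rangle,&t_k-L<t\le t_k,\\
\langle M_{t-t_k-1},F_k\rangle,&t>t_k .
\end{cases}
$$

For $t<n$ only the free response is present. It vanishes at these $n$ times, and hence at all times.

Let $k\le h$, and suppose $e^{(1)},\dots,e^{(k-1)}$ vanish identically. The interval $t_k-L<t\le t_k+n$ lies in $[0,T-L]$, and on it $e_t=e_t^{(k)}$. Thus $F_k$ is orthogonal to all $E_j$ and to $M_0,\dots,M_{n-1}$. By Cayley–Hamilton it is orthogonal to every $M_j$, so $e^{(k)}\equiv0$. By induction,

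$$
\langle E_j,F_k\rangle=\langle M_j,F_k\rangle=0\qquad\text{for all }j\text{ and all }k\le h. \tag{10}
$$

Suppose some $M_j\ne0$. We find a matrix of rank one in the span of the $M_j$. Let $\mathcal R_0\subseteq\mathbb R^n$ be the controllable subspace of $(A,B)$. An invariant subspace of a cyclic matrix is cyclic, so $\mathcal R_0=\{g(A)v:g\in\mathbb R[z]\}$ for some $v$. Write the columns of $B$ as $g_1(A)v,\dots,g_m(A)v$.

The real polynomials $g$ with $\Xi^\top g(A)\mathcal R_0=0$ form a proper ideal containing $p$. Let $q$ be its monic generator, let $\lambda$ be a root of $q$, and put $f=q/(z-\lambda)$. For every polynomial $g$, the difference $fg-g(\lambda)f$ is a multiple of $q$. Therefore

$$
\big(f(A)A^jB\big)^\top\Xi=\lambda^j\,bc^\top,\qquad b=\big(g_i(\lambda)\big)_{i=1}^m,\quad c=\Xi^\top f(A)v .
$$

If $bc^\top$ were zero, the coefficientwise real part of $f$ would be a monic member of the ideal with degree less than $\deg q$. Hence $bc^\top\ne0$.

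The case $j=0$ shows that $bc^\top$ is a linear combination of $M_0,M_1,\dots$, so (10) gives $b^\top F_kc=0$ for all $k\le h$. This contradicts nonsingularity over $\mathbb C$. If $A$ has real eigenvalues, then $\lambda,b,c$ are real, and it contradicts nonsingularity over $\mathbb R$.

Thus all $M_j=0$. The remaining sequences $e^{(k)}$, $k>h$, are now supported on disjoint intervals $(t_k-L,t_k]$ within $[0,T-L]$. Each must vanish, so $E=0$ and (6) holds. ∎

### Proof of Theorem 1(b)–(d)

We use a standard dimension count, as in [13], with the dimension theory of semialgebraic sets [15, Secs. 2.8, 9.3].

For a real monic $p$ of degree $n$ and $P\in\mathcal P$, expand the strictly proper part of $P/p$ as $\sum_kM_kz^{-k-1}$. Let $\mathcal Z_p$ be the cone of those $P$ for which the block Hankel matrix $(M_{i+j})_{i,j\ge0}$ has rank at most $n$. The $M_k$ are polynomial in the coefficients of $p$ and $P$. Hence $\mathcal Z=\{(p,P):P\in\mathcal Z_p\}$ is a closed algebraic set. If $A$ has characteristic polynomial $p$, then $\mathcal V(A)\subseteq\mathcal Z_p$.

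*Step 1: $\dim\mathcal Z_p\le W_0$.* For $P\in\mathcal Z_p$, the strictly proper part of $P/p$ has a real minimal realization $\hat C(zI-\hat A)^{-1}\hat B$ of order $k\le n$. The eigenvalues of $\hat A$ are roots of $p$, so only finitely many similarity classes of $\hat A$ occur.

Fix a representative $\hat A$. The minimal pairs $(\hat B,\hat C)$ form an open subset of $\mathbb R^{k(N+m)}$. The invertible matrices $S$ commuting with $\hat A$ form a group of dimension at least $k$. This group acts by $(\hat B,\hat C)\mapsto(S\hat B,\hat CS^{-1})$ and preserves the transfer matrix. The action is free by controllability. Hence the transfer matrices obtained form a set of dimension at most $k(N+m-1)$. The polynomial part of $P/p$ adds $NmL$ dimensions.

*Step 2: if $\mathcal C\subseteq\mathcal P$ is a semialgebraic cone with $\dim\mathcal C\le W$, then $\ker\Phi_{\mathbf u}\cap\mathcal C=\{0\}$ for almost every $\mathbf u$.* Let $d$ be the dimension of the space of experiments. The unit vectors of $\mathcal C$ form a set of dimension at most $W-1$. For each such vector $P$, the equation $\Phi_{\mathbf u}(P)=0$ defines a space of experiments of dimension $d-W$. The set of these pairs $(P,\mathbf u)$ has dimension at most $d-1$, and so does its projection to the experiments.

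The cone $\bigcup_p\mathcal Z_p$ has dimension at most $W_0+n$. Step 2 and Lemma 1 now prove (b).

*Step 3: if $\ker\Phi_{\mathbf u}\cap\mathcal Z_{z^n}=\{0\}$, then a nonempty open set of experiments of the same lengths is universal for $\mathcal A_\rho$.* Since $\mathcal Z$ is closed and the unit sphere of $\mathcal P$ is compact, $\ker\Phi_{\mathbf u'}\cap\mathcal Z_p=\{0\}$ for all $(\mathbf u',p)$ near $(\mathbf u,z^n)$. By Lemma 1, all experiments near $\mathbf u$ are universal for $\mathcal A_\varepsilon$, for some $\varepsilon>0$.

Put $\theta=\rho/\varepsilon$. The substitution $(U_t,X_t)\mapsto(\theta^tU_t,\theta^tX_t)$ maps the trajectories of $(A/\theta,B/\theta)$ onto those of $(A,B)$. It rescales the columns and the input rows in (2), and leaves $\mathcal R$ and $\mathcal K$ unchanged. The rescaled experiments are therefore universal for $\mathcal A_\rho$.

Steps 1–3 prove (c).

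*Step 4: proof of (d).* For a real polynomial $f$ of degree less than $n$, write $f^*(z)=z^{n-1}f(1/z)$. Let $\mathcal N\subseteq\mathcal P$ consist of the matrices formed by $N/2$ adjacent blocks

$$
\begin{bmatrix}f&g\\-g^*&f^*\end{bmatrix},\qquad\deg f,\ \deg g<n,
$$

with independent $f,g$ in each block. This space has dimension $nN$ and codimension $2NL+nN$. Use the coefficient sequences of a basis of $\mathcal N^\perp$ as inputs of length $n+L$. Then $\ker\Phi_{\mathbf u}=\mathcal N$.

If $P\in\mathcal N\cap\mathcal Z_{z^n}$, then $P/z^n$ has a realization of order at most $n$ with a nilpotent state matrix. By the Schur complement formula, $z^n$ times any $2\times2$ minor of $P/z^n$ is a polynomial. Thus $z^n$ divides the determinant $ff^*+gg^*$ of each block. Its coefficient of $z^{n-1}$ is the sum of the squares of the coefficients of $f$ and $g$. Hence $P=0$, and Step 3 applies. ∎

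### Proof of Theorem 2

By Lemma 1, $\Phi=\Phi_{\mathbf u}$ is injective on every linear subspace contained in $\mathcal V(A)$. Fixing the lines spanned by the $c_l$ in (9) gives such a subspace. We let these lines vary.

*Proof of (5).* Let $Y=(\mathbb{RP}^{N-1})^n$, and let $\gamma_l$ be the tautological line bundle of its $l$-th factor. By uniqueness of partial fractions, the subspaces just described are the fibers of

$$
\mathcal E=\underline{\mathbb R}^{NmL}\oplus\gamma_1^{\oplus m}\oplus\dots\oplus\gamma_n^{\oplus m},
$$

where an underline denotes a trivial bundle. The map $\Phi$ embeds $\mathcal E$ in $\underline{\mathbb R}^W$. The orthogonal complement $\mathcal F$ has rank $W-NmL-nm$.

We have $H^*(Y;\mathbb F_2)=\mathbb F_2[a_1,\dots,a_n]/(a_1^N,\dots,a_n^N)$, with $a_l$ the first Stiefel–Whitney class of $\gamma_l$. By the Whitney product formula [16], the total Stiefel–Whitney class of $\mathcal F$ is $\prod_l(1+a_l)^{-m}$.

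Put $j=N\circ m-m$. The coefficient of $(a_1\cdots a_n)^j$ in this product is $\binom{m+j-1}{j}^n=1$ in $\mathbb F_2$. Stiefel–Whitney classes vanish above the rank, so $W-NmL-nm\ge nj$. This is (5).

*Proof of (4).* We use three standard facts [17], [18].

- **(F1)** The complex Clifford algebra of Euclidean $\mathbb R^d$ has a module $\Delta$ of complex dimension $2^{\lfloor d/2\rfloor}$.
- **(F2)** For a Hermitian vector bundle $\mathcal E$, the complex Clifford bundle of the underlying real bundle is isomorphic to $\operatorname{End}(\Lambda\mathcal E)$, where $\Lambda\mathcal E$ is the full complex exterior algebra.
- **(F3)** For $Y=(\mathbb{CP}^{N-1})^s$, the complex K-theory ring is $K(Y)=\mathbb Z[a_1,\dots,a_s]/(a_1^N,\dots,a_s^N)$, where $a_l=[\gamma_l]-1$ and the $\gamma_l$ are the tautological complex line bundles.

At each real eigenvalue, restrict the residue in (9) to matrices supported on the first row if $N\ge m$, and on the first column otherwise. Together with $E$, and with zero residues at the other eigenvalues, this gives a subspace $\mathcal S\subseteq\mathcal V(A)$ of dimension $NmL+r\max\{N,m\}$. Put $d=W-\dim\mathcal S\ge0$. This settles the case $s=0$, so assume $s\ge1$.

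Let $\lambda_1,\dots,\lambda_s$ represent the conjugate pairs. Over $Y=(\mathbb{CP}^{N-1})^s$, let $\mathcal E=\bigoplus_{l=1}^s\gamma_l^{\oplus m}$. An element of its fiber $\mathcal E_y$ over $y=([c_1],\dots,[c_s])$ is a tuple of residues $R_l=b_lc_l^\top$. We identify it, real-linearly, with

$$
p(z)\sum_{l=1}^s\Big(\frac{R_l}{z-\lambda_l}+\frac{\overline{R_l}}{z-\overline{\lambda_l}}\Big)\in\mathcal P .
$$

The sum $\mathcal S\oplus\mathcal E_y$ is direct and lies in $\mathcal V(A)$. Hence $\Phi$ induces injective real-linear maps

$$
J_y:\mathcal E_y\to\mathbb R^W/\Phi(\mathcal S)\cong\mathbb R^d
$$

that depend continuously on $y$. Replacing $J_y$ by $J_y(J_y^\top J_y)^{-1/2}$, with the real adjoint, makes them isometric.

By (F1) and (F2), the trivial bundle $Y\times\Delta$ is now a bundle of modules over $\operatorname{End}(\Lambda\mathcal E)$. Every module over a full matrix algebra is a sum of copies of the standard module. Evaluation therefore gives an isomorphism

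$$
\Lambda\mathcal E\otimes\mathcal G\cong Y\times\Delta,\qquad
\mathcal G=\operatorname{Hom}_{\operatorname{End}(\Lambda\mathcal E)}(\Lambda\mathcal E,\,Y\times\Delta).
$$

Here $\mathcal G$ is a complex vector bundle, since locally it is the image in $\Delta$ of a continuous rank-one idempotent of $\operatorname{End}(\Lambda\mathcal E)$.

In $K(Y)$ we have $[\Lambda\mathcal E]=\prod_l(1+[\gamma_l])^m=\prod_l(2+a_l)^m$. This element is invertible over $\mathbb Q$, so

$$
[\mathcal G]=2^{\lfloor d/2\rfloor}\prod_{l=1}^s\ \sum_{j=0}^{N-1}(-1)^j\binom{m+j-1}{j}2^{-m-j}a_l^j .
$$

By (F3), every coefficient is an integer. The coefficient of $(a_1\cdots a_s)^{N-1}$ is an odd integer times $2^{\lfloor d/2\rfloor-s(N+m-1-\nu)}$. Hence $d\ge2s(N+m-1-\nu)$, which is (4). ∎

### Proof of Corollary 1

The upper bounds follow from Theorem 1(a)–(c), each with a single trajectory. All three classes contain matrices with distinct eigenvalues for every $(r,s)$ with $r+2s=n$. If $\nu=0$, then $N\circ m=N+m-1$, and (5) proves (a). For (b), apply (4) with $s=\lfloor n/2\rfloor$. ∎

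### Proof of Corollary 2

A nonsingular family of $N\#m$ matrices is linearly independent, since otherwise one of them could be dropped. Extending it to a basis, Theorem 1(a) gives

$$
W^*(\mathcal A_{\rm real})\le NmL+n(N\#m), \tag{11}
$$

with a single trajectory.

For (a), every $1\times1$ matrix lies in $\mathcal A_{\rm real}$, so (11) is the upper bound. Conversely, let $\mathbf u$ be universal for $\{\lambda\}$, and let $\mathcal S=\{(z-\lambda)E(z):\deg E<L\}$. The set $\mathcal V(\lambda)$ consists of the sums $bc^\top+S$ with $S\in\mathcal S$. By Lemma 1, $\Phi_{\mathbf u}(\mathcal S)$ has dimension $NmL$, and the bilinear map

$$
(b,c)\mapsto\Phi_{\mathbf u}(bc^\top)\bmod\Phi_{\mathbf u}(\mathcal S)
$$

is nonsingular. Hence $W-NmL\ge N\#m$.

For (b), we have $N\circ2=2\lceil N/2\rceil$, so (5) gives the lower bound. The upper bound is Theorem 1(c) for odd $N$ and Theorem 1(d) for even $N$.

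For (c), combine (5) and (11) with the classical equality $N\#m=N\circ m$ for $\min\{N,m\}\le8$ [9, Ch. 12]. ∎

### Proof of Proposition 1

By Lemma 1 and its proof, there is a nonzero $P$ of the form (9) with $\Phi_{\mathbf u}(P)=0$ and all $c_l\ne0$. Perturb the $b_l$ to nonzero vectors, respecting conjugation, and let $P'$ be the result. The corresponding pair $(A,B')$ is controllable by the Hautus test.

Let $\mathbf u'$ be the orthogonal projection of $\mathbf u$ onto the kernel of $\mathbf v\mapsto\Phi_{\mathbf v}(P')$. This map has rank $W$ for every $P'\ne0$, so $\mathbf u'\to\mathbf u$ as $P'\to P$. The proof of Lemma 1 supplies initial states for which (2) fails with input $\mathbf u'$ and agents $(A,B')$. ∎
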